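# Can Inherent Gaussian Communication Noise Match the Best Injected Noise in Private Cooperative Control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately single-integrator agents can reach a formation whose reference signals must remain $(\epsilon,\delta)$-differentially private for all time. The links have independent Gaussian noise with distance-dependent variance, transmit amplitudes are unconstrained, and an eavesdropper records every state and every received signal. For every connected graph, $\epsilon\ge0$ and $0<\delta<1$, protocols that rely on link noise alone are proved to have the same infimum of the worst-case limiting mean-square tracking error as protocols that inject arbitrary noise. On a tree with $N$ agents, this infimum is exactly $N-1$ times the least power of additive noise that protects one reference. A linear quadratic regulator (LQR) algorithm approaches this value. These results correct and strengthen the privacy theorem of Ma, Spurgeon, Li and Chen, whose algorithm is shown not to be private over the infinite horizon for any $\delta<1$.

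## 1. Introduction

Formation control steers a group of agents to prescribed relative states through communication between neighbours (Oh et al., 2015). These references describe the geometry of a mission, and both the messages and the motion of the agents can reveal them. Differential privacy (DP) limits such inference regardless of the eavesdropper's side information (Dwork and Roth, 2014).

Most private consensus and formation algorithms inject noise of a designed distribution (Huang et al., 2012; Nozari et al., 2017; Hawkins and Hale, 2020). Channel noise has been used instead in federated learning (Liu and Simeone, 2020) and in coded transmission of counts (Rassouli and Varasteh, 2026). The closest work is Ma et al. (2026a). Its main theorem states that, on a tree, an LQR law with summable gains protects the references with some finite $(\epsilon,\delta)$, and the tracking error is shown to have a finite limit. The sequel (Ma et al., 2026b) also concerns trees, but treats the references as public and protects the LQR weights. Neither paper identifies the best accuracy compatible with private references. Moreover, link noise is Gaussian, and Gaussian perturbation is far from optimal for small $\delta$ (Geng and Viswanath, 2016; Geng et al., 2018). Is accuracy therefore lost when the agents inject no noise?

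This work shows that none is lost in the Gaussian link model of Ma et al. (2026a), provided that the agents may choose what they transmit and the eavesdropper sees the states and the same samples as the receivers. For all $\epsilon\ge0$ and $0<\delta<1$, the following results are obtained.

1. On every connected graph, a deterministic LQR algorithm meets the prescribed budget for all time, with error arbitrarily close to $(N-1)V(\epsilon,\delta)$ or below it. Here $V$ is the optimal noise power for one reference. On trees, no protocol does better, even with injected noise (Theorems 1–3).
2. On every connected graph, the optimal errors with and without injected noise are equal (Theorem 4).

A new algorithm is needed, because the earlier one reveals its references over the infinite horizon (Proposition 1).

The main tool is a feedback routine in which the sender transmits a posterior mean. That such a drift generates a prescribed distribution is known from filtering (Fujisaki et al., 1972), from Föllmer (1985) and from stochastic localisation (Eldan, 2013; El Alaoui and Montanari, 2022). Here it allows noise that the eavesdropper sees to replace private randomness. Likelihood-ratio moments of discretised diffusions were used for privacy by Ganesh and Talwar (2020). Perturbing once and then coordinating follows Nozari et al. (2017).

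**Notation:** $\|\cdot\|$ is the Euclidean norm, $\|z\|_Q^2=z^\top Qz$, and $\otimes$ is the Kronecker product. The spaces of summable and square-summable sequences are $\ell_1$ and $\ell_2$. Total variation distance is written $\mathrm{TV}$. The letter $G$ denotes a standard Gaussian vector in $\mathbb R^n$.

## 2. Preliminaries and Problem Statement

### 2.1 Multi-agent Systems

Consider $N\ge2$ agents with deterministic initial states and dynamics
$$x_i(t+1)=x_i(t)+u_i(t),\qquad x_i(t),u_i(t)\in\mathbb R^n.\tag{1}$$

**Assumption 1.** The communication graph is undirected and connected.

Let $\mathcal E$ be the edge set and $\mathcal N_i$ the set of neighbours of $i$. Each edge is given an orientation $e=(i,j)$ and a reference $d_e=d_{ij}=-d_{ji}\in\mathbb R^n$. The database $D$ is the stacked vector $d=(d_e)$. Agent $i$ knows $D_i=\{d_{ij}:j\in\mathcal N_i\}$.

Define $B$ by $(Bx)_e=x_i-x_j$. The orthogonal projector onto its range has the form $\Pi=\Pi_0\otimes I_n$, with $\operatorname{tr}\Pi_0=N-1$. The tracking error is
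$$\xi(t)=Bx(t)-\Pi d.$$
If the references are realisable, then $\xi_e=x_i-x_j-d_e$. This always holds on a tree, where $\Pi=I$. Otherwise the target is the least-squares formation.

### 2.2 Communication Noise Model

When agent $j$ sends $y_{ij}(t)\in\mathbb R^n$ to agent $i$, the equalised reception is
$$\hat y_{ij}(t)=y_{ij}(t)+\sqrt{v_{ij}(t)}\,g_{ij}(t),\qquad v_{ij}(t)=\sigma_{ij}\|x_i(t)-x_j(t)\|^2+r_i,\tag{2}$$
where $\sigma_{ij}\ge0$ and $r_i>0$. This is the model of Ma et al. (2026a), who take $y_{ij}=x_j$.

**Assumption 2.** The $g_{ij}(t)$ are independent standard Gaussian vectors. The graph, $x(0)$, $\sigma_{ij}$ and $r_i$ are public. Each receiver knows the variances of its incoming links. Transmit amplitudes are unconstrained.

In each step of a *protocol*, every agent transmits, receives, and then applies an input. In a *deterministic* protocol, the actions of agent $i$ are measurable functions of $D_i$, its own states, and the signals and variances it has observed. In a *randomised* protocol, they may also depend on a private random seed. Seeds are independent of one another and of the link noise. This class allows arbitrary local noise injection into messages and inputs.

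The eavesdropper observes
$$O=\big(x(t),\ (\hat y_{ij}(t))_{i,j}\big)_{t\ge0}.$$

### 2.3 Differential Privacy

**Definition 1.** Fix $\theta>0$. Databases $D,D'$ are *adjacent* if they agree outside one edge $e$ and $\|d_e-d'_e\|_1\le\theta$.

**Definition 2.** A family of laws $\mu_D$ is $(\epsilon,\delta)$-DP if
$$\mu_D(S)\le e^\epsilon\mu_{D'}(S)+\delta\tag{3}$$
for all adjacent $D,D'$ and all events $S$. A protocol is $(\epsilon,\delta)$-*private* if the laws of $O$ have this property.

DP is preserved by post-processing, that is, by any randomised map that does not use $D$. Write $\mu\approx_{\eta,\beta}\tilde\mu$ if $\mu(S)\le e^\eta\tilde\mu(S)+\beta$ and $\tilde\mu(S)\le e^\eta\mu(S)+\beta$ for all $S$.

**Lemma 1.** Let $\eta\ge0$ and $\beta\ge0$.

(a) If $\mu\approx_{\eta,\beta}\tilde\mu$, then $\mathrm{TV}(\mu,\tilde\mu)\le1-e^{-\eta}(1-\beta)\le\eta+\beta$.

(b) If $\mu\approx_{\eta,\beta}\tilde\mu$ and $f\ge0$, then $\mathbb E_\mu f\le e^\eta\mathbb E_{\tilde\mu}f+(\beta\,\mathbb E_\mu f^2)^{1/2}$.

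(c) If $\mu_D\approx_{\eta,\beta}\tilde\mu_D$ for all $D$ and $\tilde\mu$ is $(\epsilon,\delta)$-DP, then $\mu$ is $(\epsilon+2\eta,\ e^\eta\delta+(1+e^{\epsilon+\eta})\beta)$-DP.

*Proof.* Part (a) follows from $\tilde\mu(S)\ge e^{-\eta}(\mu(S)-\beta)$. For (b), the measure $(\mu-e^\eta\tilde\mu)_+$ is at most $\mu$ and has mass at most $\beta$, so the Cauchy–Schwarz inequality applies. For (c), chain the inequalities through $\mu_D,\tilde\mu_D,\tilde\mu_{D'},\mu_{D'}$. ∎

Call a random vector $\Lambda\in\mathbb R^n$ $(\epsilon,\delta)$-*admissible* if $\mathbb P(\Lambda+h\in S)\le e^\epsilon\mathbb P(\Lambda\in S)+\delta$ for all $S$ and all $\|h\|_1\le\theta$. Define
$$V(\epsilon,\delta)=\inf\{\mathbb E\|\Lambda\|^2:\ \Lambda\text{ is bounded and }(\epsilon,\delta)\text{-admissible}\}.$$
Such optimal-noise problems are studied by Geng and Viswanath (2016) and Geng et al. (2018). The facts needed here are proved for completeness. Part (b) below is a Hunt–Stein averaging argument.

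**Lemma 2.** Let $\epsilon\ge0$ and $0<\delta<1$.

(a) $V(\epsilon,\cdot)$ is continuous on $(0,1)$, and the infimum may be restricted to symmetric $\Lambda$.

(b) Let $\mathcal E'\subseteq\mathcal E$. For each $e\in\mathcal E'$, let $Z_e\in\mathbb R^n$ be an output whose laws satisfy (3) for adjacent databases differing on $e$. Then
$$\sup_D\sum_{e\in\mathcal E'}\mathbb E\|Z_e-d_e\|^2\ge|\mathcal E'|\,V(\epsilon,\delta).$$

(c) With $\tau=1-e^{-\epsilon}(1-\delta)$,
$$0<\frac{n\theta^2}{12}\Big(\frac1{\tau^2}-1\Big)\le V(\epsilon,\delta)\le n\theta^2\min\Big\{\frac2{\epsilon^2},\frac1{12\delta^2}\Big\}.$$

*Proof.* (a) The uniform law on a centred cube of side $\theta/\delta$ is admissible, so $V\le n\theta^2/(12\delta^2)$. Mixing admissible laws shows that $V$ is convex in $\delta$, and hence continuous on $(0,1)$. Mixing $\Lambda$ and $-\Lambda$ equally gives symmetry.

(b) Suppose the supremum $A$ is finite. Draw $D$ uniformly from $[0,L]^{n|\mathcal E|}$ and put $\Lambda_e=Z_e-d_e$. For $\|h\|_1\le\theta$, apply (3) with $d_e$ replaced by $d_e-h$. This shift changes the law of $D$ by at most $\theta/L$ in total variation, so
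$$\mathbb P(\Lambda_e+h\in S)\le e^\epsilon\big(\mathbb P(\Lambda_e\in S)+\theta/L\big)+\delta.$$
Replace $\Lambda_e$ by zero when $\|\Lambda_e\|>L$, an event of probability at most $A/L^2$. The result is bounded and $(\epsilon,\delta_L)$-admissible, where $\delta_L=\delta+e^\epsilon\theta/L+(1+e^\epsilon)A/L^2$. Hence $A\ge|\mathcal E'|V(\epsilon,\delta_L)$. Let $L\to\infty$ and use (a).

(c) Applying (b) to the Laplace mechanism of scale $\theta/\epsilon$ gives $V\le2n\theta^2/\epsilon^2$. For the lower bound, let $F$ be the distribution function of one coordinate of an admissible $\Lambda$. Lemma 1(a) gives $F(z)-F(z-\theta)\le\tau$. Adding an independent uniform variable on $[0,\theta]$ to this coordinate therefore gives a density bounded by $\tau/\theta$. Such a density has variance at least $\theta^2/(12\tau^2)$. Subtract $\theta^2/12$ and sum over the coordinates. ∎

### 2.4 Problem Statement

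**Problem 1.** Given $\epsilon\ge0$ and $0<\delta<1$, design a protocol such that:

1. for every $D$, $\xi(t)$ converges almost surely and in mean square to a limit $\xi^*$;
2. the protocol is $(\epsilon,\delta)$-private;
3. the error $\mathrm{Err}=\sup_D\mathbb E\|\xi^*\|^2$ is as small as possible.

Let $\mathrm{Err}_{\rm det}$ and $\mathrm{Err}_{\rm ran}$ be the infima of $\mathrm{Err}$ over deterministic and randomised protocols satisfying the first two requirements. Clearly $\mathrm{Err}_{\rm ran}\le\mathrm{Err}_{\rm det}$.

The convergence analysis uses the theorem of Robbins and Siegmund (1971), applied to a process and to its mean, in the following form.

**Lemma 3.** Let $U_t,b_t\ge0$ be adapted, with $\mathbb EU_0<\infty$ and $\sum_t\mathbb Eb_t<\infty$. Let $a_t,c_t\ge0$ be deterministic, with $\sum_ta_t<\infty$ and $\sum_tc_t=\infty$. If $\mathbb E[U_{t+1}\mid\mathcal F_t]\le(1+a_t-c_t)U_t+b_t$, then $U_t\to0$ almost surely and $\mathbb EU_t\to0$.

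## 3. Main Results

This section presents the algorithm and then analyses its convergence, privacy and optimality. Assumptions 1 and 2 hold throughout.

### 3.1 Differentially Private Cooperative Control Algorithm

The algorithm first releases each reference while the agents are at rest. During this stage, the variances $v_{ij}$ are public constants. Idle links carry the zero signal, so their outputs are independent noise and can be ignored.

Suppose agent $j$ knows a probability law $\nu$ of bounded support in $\mathbb R^n$. Given $s>0$ and an integer $M\ge1$, put $a=1/(s\sqrt M)$ and
$$m_k(z)=\frac{\int x\exp(ax^\top z-ka^2\|x\|^2/2)\,\nu(dx)}{\int\exp(ax^\top z-ka^2\|x\|^2/2)\,\nu(dx)}.\tag{4}$$

**Routine $\mathrm{Rel}(\nu,s,M)$ from $j$ to $i$.** Agent $i$ sets $z_0=0$. For $k=0,\dots,M-1$:

1. Agent $i$ sends $\sqrt{v_{ji}}\,z_k$. After rescaling, agent $j$ obtains $\tilde z_k=z_k+g'_k$.
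2. Agent $j$ sends $\sqrt{v_{ij}}\,a\,m_k(\tilde z_k)$. After rescaling, agent $i$ obtains $Y_k=a\,m_k(\tilde z_k)+g_k$ and sets $z_{k+1}=z_k+Y_k$.

Agent $i$ outputs $z_M/(aM)$. The vectors $g_k,g_k'$ are link noises from (2), and neither agent draws a random number.

The second stage uses the receding-horizon cost of Ma et al. (2026a). Given targets $p_{ij}(t)$, agent $i$ minimises
$$\sum_{k=0}^{T-1}\Big(\|u_i(t+k)\|_{R_i}^2+c(t)\sum_{j\in\mathcal N_i}\|x_i(t+k)-p_{ij}(t)\|_{Q_i}^2\Big)\tag{5}$$
subject to (1), and applies the first input. Here $T\ge2$, $c(t)>0$ and $Q_i,R_i\succ0$.

**Algorithm 1.**

1. *Initialisation.* Choose the law of a bounded symmetric vector $\Lambda$, the parameters $s$ and $M$, commuting weights $Q_i,R_i$ (for example diagonal ones), and a positive sequence $c\in\ell_2\setminus\ell_1$.
2. *Release.* With $u=0$, run $\mathrm{Rel}(\mathrm{law}(d_e+\Lambda),s,M)$ from $j$ to $i$ on all edges $e=(i,j)$ in parallel. Agent $i$ stores the output $\hat d_e$.
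3. *Coordination.* Reset the clock to $t=0$. At each step and on each edge $e=(i,j)$, agent $j$ sends $x_j(t)$ and agent $i$ sends $x_i(t)-\hat d_e$. They use the targets $p_{ij}=\hat y_{ij}+\hat d_e$ and $p_{ji}=\hat y_{ji}$ in (5).

The asymmetric messages in Step 3 make both endpoints track the same offset, although only one of them knows it.

The routine will be compared with an *ideal version*. There the sender privately draws $X\sim\nu$ once and uses $X$ in place of $m_k(\tilde z_k)$ in every round. The ideal output is $X+sG$, with $G$ independent of $X$.

**Lemma 4.** Let $\nu$ be supported in a ball of radius $\rho\ge s$, and let $\eta,\beta\in(0,1]$. Put $C_n=\mathbb E[H^2e^{H/4}]<\infty$, where $H-2$ is chi-squared with $2n$ degrees of freedom. If
$$M\ge4C_n(\rho/s)^4\,\eta^{-2}\ln^2(e/\beta),\tag{6}$$
then the laws $\mu$ and $\tilde\mu$ of $(\tilde z_k,Y_k)_{k<M}$ in the actual and ideal routines satisfy $\mu\approx_{\eta,\beta}\tilde\mu$.

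*Proof.* In the ideal routine, the law $\nu_k$ of $X$ given all receptions before $Y_k$ is the tilted law in (4) with $z=z_k$. Its mean is $m=m_k(z_k)$. Write $\tilde m=m_k(\tilde z_k)$ and $\omega=a^2\rho^2$.

The Jacobian of $m_k$ is $a$ times the covariance of a law on the ball. Hence
$$\|m-\tilde m\|\le a\rho^2\|g_k'\|.$$

The conditional law of $\tilde z_k$ is the same in both routines. Thus $\mathcal L=d\tilde\mu/d\mu=\prod_ke^{w_k}$, where, with $g_k=Y_k-a\tilde m$,
$$e^{w_k}=\int\exp\Big(a(x-\tilde m)^\top g_k-\tfrac12a^2\|x-\tilde m\|^2\Big)\nu_k(dx).$$
Jensen's inequality and $\|x-\tilde m\|\le2\rho$ bound $w_k$ from below. Dropping the quadratic term and applying Hoeffding's lemma bounds it from above. Together they give
$$-2\omega\le w_k-a(m-\tilde m)^\top g_k\le\tfrac12\omega\|g_k\|^2.$$
Therefore $|w_k|\le\omega H_k$, where $H_k=2+\|g_k\|^2+\|g'_k\|^2$. Under $\mu$, conditionally on earlier rounds, $H_k$ has the law of $H$ and $e^{w_k}$ has mean one.

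Let $1\le|\lambda|\le1/(4\omega)$. The inequality $|e^z-1-z|\le z^2e^{|z|}/2$ yields
$$e^{\lambda w_k}-1-\lambda(e^{w_k}-1)\le\lambda^2w_k^2e^{|\lambda w_k|}\le\lambda^2\omega^2H_k^2e^{H_k/4}.$$
Taking conditional expectations round by round gives
$$\mathbb E_\mu\mathcal L^\lambda\le\exp\big(C_n\lambda^2(\rho/s)^4/M\big).$$

Put $\lambda_0=\eta^{-1}\ln(e/\beta)\ge1$. By (6) and $C_n\ge4$, both $\lambda=-\lambda_0$ and $\lambda=\lambda_0+1$ lie in the permitted range, and both moments are at most $e$. Markov's inequality gives
$$\mu(\mathcal L<e^{-\eta})\le e^{1-\lambda_0\eta}=\beta,\qquad\tilde\mu(\mathcal L>e^\eta)\le e^{1-\lambda_0\eta}=\beta.$$
These two bounds imply the claim. ∎

### 3.2 Convergence Analysis

Let $n_i=|\mathcal N_i|$. The Riccati recursion for (5) is $P_T=0$ and
$$P_k=c(t)n_iQ_i+P_{k+1}-P_{k+1}(R_i+P_{k+1})^{-1}P_{k+1}.$$
It gives $P_1\succ0$ and $P_1=(T-1)c(t)n_iQ_i+O(c(t)^2)$. The applied input is
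$$u_i(t)=c(t)K_{i,t}\sum_{j\in\mathcal N_i}\big(p_{ij}(t)-x_i(t)\big),\qquad c(t)n_iK_{i,t}=(R_i+P_1)^{-1}P_1.\tag{7}$$
Hence $K_{i,t}=K_i+O(c(t))$, where $K_i=(T-1)R_i^{-1}Q_i$. For commuting weights, $K_i$ is symmetric and positive definite.

**Theorem 1.** Under Algorithm 1, $\xi(t)\to\Pi(\hat d-d)$ almost surely and in mean square. If $\|\Lambda\|\le\rho$, $s\le\rho$ and (6) holds with $\eta,\beta\in(0,1]$, then
$$\mathrm{Err}\le(N-1)\Big[e^\eta\big(\mathbb E\|\Lambda\|^2+ns^2\big)+2(n+2)\rho^2\sqrt\beta\Big].\tag{8}$$
If $\Lambda=0$, then $\mathrm{Err}=(N-1)ns^2$ for every $M$.

*Proof.* Put $\zeta=Bx-\Pi\hat d$, $K_t=\mathrm{diag}\{K_{i,t}\}$ and $K=\mathrm{diag}\{K_i\}$. Since $B^\top\Pi=B^\top$, (7) gives
$$\zeta(t+1)=\big(I-c(t)BK_tB^\top\big)\zeta(t)+c(t)BK_tw(t),$$
where $w_i=\sum_{j\in\mathcal N_i}\sqrt{v_{ij}}\,g_{ij}$. Given the past, $w(t)$ has mean zero and second moment at most $C(1+\|\zeta(t)\|^2+\|\hat d\|^2)$.

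Since $\zeta$ lies in the range of $B$, there is $\lambda>0$ with $\zeta^\top BKB^\top\zeta\ge\lambda\|\zeta\|^2$. Thus, for a constant $C'$,
$$\mathbb E[\|\zeta(t+1)\|^2\mid\mathcal F_t]\le\big(1-2\lambda c(t)+C'c(t)^2\big)\|\zeta(t)\|^2+C'c(t)^2(1+\|\hat d\|^2).$$
Lemma 3 gives $\zeta(t)\to0$ in both senses, for any square-integrable $\hat d$ fixed before the coordination stage.

Now consider the release on edge $e$. Equation (4) gives $m_k(z)=d_e+m_k^0(z-kad_e)$, where $m_k^0$ corresponds to the law of $\Lambda$ and is odd. By induction, $z_k-kad_e$ is an odd function of the link noises and does not depend on $d_e$. The errors $\hat d_e-d_e$ are therefore independent, identically distributed and symmetric. Moreover,
$$\hat d_e-d_e=\frac1M\sum_{k<M}\big(m_k(\tilde z_k)-d_e\big)+sG,\qquad G=M^{-1/2}\sum_{k<M}g_k.$$
The first term has norm at most $\rho$, so these errors have all moments. It follows that
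$$\mathbb E\|\xi^*\|^2=\operatorname{tr}(\Pi_0)\,\mathbb E\|\hat d_e-d_e\|^2=(N-1)\,\mathbb E\|\hat d_e-d_e\|^2.$$
For $s\le\rho$, the same representation gives $(\mathbb E\|\hat d_e-d_e\|^4)^{1/2}\le2(n+2)\rho^2$. The ideal error is $\Lambda+sG$, so Lemmas 4 and 1(b) yield (8). If $\Lambda=0$, the actual error is exactly $sG$. ∎

**Remark 1.** Decreasing gains of this type are standard in noisy consensus (Li and Wang, 2018). Since $c\notin\ell_1$, the limiting error does not depend on the initial states, the references or the channel constants. The privacy condition of Ma et al. (2026a) excludes such gains.

### 3.3 Privacy Analysis

**Theorem 2.** Suppose that $\|\Lambda\|\le\rho$, $s\le\rho$ and (6) holds with $\eta,\beta\in(0,1]$. Suppose also that $\Lambda+sG$, with $G$ independent of $\Lambda$, is $(\epsilon_0,\delta_0)$-admissible, as it is whenever $\Lambda$ is. Then Algorithm 1 is private over the infinite horizon with each of the budgets
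$$\big(\epsilon_0+2\eta,\ e^\eta\delta_0+(1+e^{\epsilon_0+\eta})\beta\big),\qquad\big(\epsilon_0,\ \delta_0+(1+e^{\epsilon_0})(\eta+\beta)\big).\tag{9}$$
If $\Lambda=0$, condition (6) is unnecessary and the algorithm is $(\epsilon_0,\delta_0)$-private with $M=1$.

*Proof.* Let $D,D'$ differ on edge $e$. In the ideal routine on $e$, the residuals $Y_k-z_M/M$ are independent of the output $d_e+\Lambda+sG$, and their law does not involve $d_e$. Each feedback reception is a partial sum of the $Y_k$ plus independent noise. All ideal receptions are therefore a post-processing of the output, and so are $(\epsilon_0,\delta_0)$-DP.

Lemmas 4 and 1(c) give the first budget for the actual receptions. Applying Lemma 1(a) before Lemma 1(c) gives the second. If $\Lambda=0$, the actual and ideal routines coincide.

The releases on other edges are independent of the release on $e$ and do not involve $d_e$. The vector $\hat d$ is a function of the receptions. The coordination stage uses only $\hat d$, public quantities and fresh link noise. Hence all of $O$ is a post-processing of the release stage. ∎

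**Corollary 1.** For $\epsilon,\gamma>0$ there is a constant $C=C(n,\epsilon,\gamma)$ with the following property. For every $0<\delta\le1/2$, Algorithm 1 can be made $(\epsilon,\delta)$-private with
$$M\le C\ln^6(1/\delta),\qquad\mathrm{Err}\le(2+\gamma)\,n(N-1)\theta^2/\epsilon^2.$$

*Proof.* Put $\epsilon_0=\epsilon-2\eta$. Fix $\eta<\min\{1,\epsilon/2\}$ and $s/\theta$ so small that
$$e^\eta(2n\theta^2/\epsilon_0^2+ns^2)\le(2+\gamma/2)n\theta^2/\epsilon^2.$$
Let $\Lambda$ be a vector of independent Laplace variables of scale $\theta/\epsilon_0$, replaced by zero when its norm exceeds $\rho$. By Lemma 1(c), it is $(\epsilon_0,\delta/6)$-admissible for some $\rho=O(\theta\ln(1/\delta))$ with $\rho\ge s$.

Take $\beta$ to be a sufficiently small constant multiple of $\delta$. The first budget in (9) is then at most $(\epsilon,\delta)$. Since $\sqrt\delta\ln^2(1/\delta)$ is bounded, (8) gives the error bound. Condition (6) gives the bound on $M$. ∎

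**Remark 2.** With $\Lambda=0$ and $\epsilon$ fixed, $s$ must diverge as $\delta\to0$, because Gaussian likelihood ratios are unbounded. Feedback keeps the error bounded.

Theorem 2 of Ma et al. (2026a) concerns the law (7) with $y_{ij}=x_j$ and $p_{ij}=\hat y_{ij}+d_{ij}$. It assumes $\delta_t\in\ell_1$ and $c(t)\mathcal Q^{-1}(\delta_t)\in\ell_1$, where $\mathcal Q$ is the Gaussian tail function. These conditions force $c\in\ell_1$.

**Proposition 1.** Consider that algorithm with $T\ge2$ and a positive sequence $c\in\ell_1$. For distinct adjacent $D,D'$, the laws of the state trajectory are mutually singular. So are the laws of the received signals. Neither output is $(\epsilon,\delta)$-DP for any finite $\epsilon$ and $\delta<1$.

*Proof.* The update gives $\|x(t+1)\|_{L^2}\le(1+Cc(t))\|x(t)\|_{L^2}+Cc(t)$, so the states are bounded in mean square. The noises in (2) are then martingale differences with bounded second moments. Their time averages tend to zero almost surely.

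Let $h=d'_{ij}-d_{ij}\ne0$. The states determine
$$(c(t)K_{i,t})^{-1}\big(x_i(t+1)-x_i(t)\big)-\sum_{l\in\mathcal N_i}\big(x_l(t)-x_i(t)\big).$$
The time average of this quantity tends almost surely to $\sum_{l\in\mathcal N_i}d_{il}$, which differs by $h$ between the two databases.

Given only the received signals, compute $\bar x_i(t)$ by running the update of agent $i$ with database $D$. Under $D$, $\bar x_i=x_i$. Under $D'$, the difference $\Delta=x_i-\bar x_i$ satisfies $\Delta(0)=0$ and
$$\Delta(t+1)-h/n_i=(R_i+P_1)^{-1}R_i\,\big(\Delta(t)-h/n_i\big).$$
Each factor equals $I+O(c(t))$ and is a strict contraction in $\|\cdot\|_{R_i}$. Hence $\Delta(t)$ has a nonzero limit. The time average of $\hat y_{ji}(t)-\bar x_i(t)$ tends almost surely to zero under $D$, and to this limit under $D'$. ∎

**Remark 3.** The earlier proof compares the $O(c(t))$ sensitivity of $x_i(t+1)$ with the unscaled link noise. However, that noise enters $x_i(t+1)$ through the same factor $c(t)K_{i,t}$, so the privacy loss per step does not decay.

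### 3.4 Optimality Analysis

**Theorem 3.** Let $\epsilon\ge0$ and $0<\delta<1$.

(a) For every connected graph and every $\gamma>0$, Algorithm 1 can be made $(\epsilon,\delta)$-private with $\mathrm{Err}\le(N-1)V(\epsilon,\delta)+\gamma$.

(b) On every tree,
$$\mathrm{Err}_{\rm det}=\mathrm{Err}_{\rm ran}=(N-1)V(\epsilon,\delta).$$
The lower bound holds even if only the states are required to be DP.

(c) Suppose the graph is a tree in which $N_0$ edges have no leaf endpoint. Every convergent deterministic protocol whose received signals and link variances are jointly $(\epsilon,\delta)$-DP has $\mathrm{Err}\ge N_0V(\epsilon,\delta)/9$, even if the states are hidden.

*Proof.* (a) By Lemma 2(a), there are $\delta_0<\delta$ and a bounded, symmetric, $(\epsilon,\delta_0)$-admissible $\Lambda$ with second moment arbitrarily close to $V(\epsilon,\delta)$. Choose $s$ small, then $\eta$ and $\beta$ small, and finally $M$ by (6). Apply (8) and the second budget in (9).

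(b) For $e=(i,j)$, let $Z_e=\lim_t(x_i(t)-x_j(t))$. This is a function of the states, and $Z_e-d_e=\xi_e^*$ on a tree. Lemma 2(b) gives $\mathrm{Err}\ge(N-1)V(\epsilon,\delta)$. Part (a) gives the matching upper bound.

(c) For an edge $e=(i,j)$ with no leaf endpoint, set
$$Z_e=\lim_{t\to\infty}\Big[\operatorname*{avg}_{k\in\mathcal N_i\setminus\{j\}}\big(x_k(t)+d_{ik}\big)-\operatorname*{avg}_{l\in\mathcal N_j\setminus\{i\}}\big(x_l(t)+d_{jl}\big)\Big].$$
The agents $k,l$ are deterministic and do not hold $d_e$. Thus $Z_e$ is a function of the receptions, the variances and the other references, and Lemma 2(b) applies.

With the convention $\xi_{ji}=-\xi_{ij}$,
$$Z_e-d_e=\xi^*_{ij}-\operatorname{avg}_k\xi^*_{ik}+\operatorname{avg}_l\xi^*_{jl}.$$
Its squared norm is at most $3(\|\xi^*_{ij}\|^2+\operatorname{avg}_k\|\xi^*_{ik}\|^2+\operatorname{avg}_l\|\xi^*_{jl}\|^2)$. When the bracket is summed over $e$, each edge receives weight at most one from itself and at most one from each endpoint. Hence $\sum_e\|Z_e-d_e\|^2\le9\|\xi^*\|^2$. ∎

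**Remark 4.** By Lemma 2(c), exact tracking is impossible in (b). For $\epsilon+\delta\le1/2$, the optimum lies between $1/16$ and $3$ times $n(N-1)\theta^2/(\epsilon+\delta)^2$.

On graphs with cycles, releasing each edge separately need not be optimal. Link noise nevertheless matches every randomised protocol.

**Theorem 4.** For every connected graph, $\epsilon\ge0$ and $0<\delta<1$,
$$\mathrm{Err}_{\rm det}=\mathrm{Err}_{\rm ran}.$$

*Proof.* Fix $\gamma\in(0,1)$ and a convergent, $(\epsilon,\delta)$-private randomised protocol with finite error $A_1$. Theorem 3(a) supplies a second protocol that is $(\epsilon,\delta/2)$-private and has finite error $A_2$. Choose $p\in(0,1)$ with $pA_2\le\gamma$, and put $\kappa=p\delta/6$. The construction keeps the agents at rest until $\hat d$ has been formed, and then runs the coordination stage of Algorithm 1.

*Step 1: reduction to finitely many databases.* On each edge $e=(i,j)$, agent $j$ sends a multiple of $d_e$ so that agent $i$, after rescaling, obtains $d_e+(\theta/\kappa)G_e$. Agent $i$ rounds this to $b_e\in\mathbb Z^n$. For adjacent databases, the laws of these receptions are within $\kappa$ in total variation. The fourth moment of $\|d-b\|$ is bounded uniformly in $D$.

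Let $q$ clip each coordinate to $[-L,L]$, multiply it by $1-\alpha$, and round it to the nearest multiple of $\alpha\theta/n$. The range $\Gamma\subset\mathbb R^n$ of $q$ is finite. If $\|z-z'\|_1\le\theta$, then
$$\|q(z)-q(z')\|_1\le(1-\alpha)\theta+\alpha\theta=\theta.$$
Thus, for fixed $b$, the map $\tilde d_e=q(d_e-b_e)$ preserves adjacency. Choose $\alpha\in(0,\gamma)$ small and $L$ large so that, for every $D$,
$$\mathbb E\big\|\tilde d/(1-\alpha)-(d-b)\big\|^2\le\gamma^2.\tag{10}$$

*Step 2: reduction to finitely many symbols.* A *finite scheme* consists of symbols $W_1,\dots,W_J$ from a finite set of integers, speakers $i_1,\dots,i_J$, and an output $\chi(W)\in\mathbb R^{n|\mathcal E|}$. The law of $W_k$ given $W_{<k}$ may depend on the database only through the references held by $i_k$. This step constructs a finite scheme on the databases $\tilde d\in\Gamma^{|\mathcal E|}$ such that
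$$W\text{ is }(\epsilon,\delta-2\kappa)\text{-DP},\qquad\mathbb E\|\chi(W)-\Pi\tilde d\|^2\le A_1+2\gamma.\tag{11}$$

Take protocol $r\in\{1,2\}$, with $\delta_1=\delta$ and $\delta_2=\delta/2$. There are finitely many databases, so at some time $t_0$ the mean-square error is below $A_r+\gamma$ for all of them. By dominated convergence, this remains true when $Bx(t_0)$ is replaced by zero outside a sufficiently large ball.

List the observations that lead up to $x(t_0)$ as $O_1,\dots,O_J$, placing the receptions of each step before the new states. Attribute each reception to its sender and each state to its owner, and add each link noise to its sender's seed. Then $O_k$ is a function of $O_{<k}$ and of the references and seed of a single agent $i_k$.

By induction on $k$, the seeds are conditionally independent given $O_{<k}$, and the conditional law of each seed involves only its owner's references. Indeed, conditioning on $O_k$ changes only the factor belonging to $i_k$. This is the rectangle property of communication protocols (see Bar-Yossef et al., 2004). Consequently $O_k$ has a conditional law of the form $\pi_k(\cdot\mid O_{<k},\tilde D_{i_k})$.

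Let $\bar\pi_k$ be the average of $\pi_k$ over the finitely many values of $\tilde D_{i_k}$. The densities $h_k=d\pi_k/d\bar\pi_k$ are bounded. Every probability kernel into $\mathbb R^n$ can be realised as a measurable function of its argument and a uniform variable (Kallenberg, 2002, Lemma 3.22). Realise the kernels $\bar\pi_k$ successively as $o_k(u_1,\dots,u_k)$, with $u\in[0,1]^J$, and put
$$f_k(u_{\le k};\tilde D_{i_k})=h_k\big(o_{\le k}(u);\tilde D_{i_k}\big),\qquad f_{\tilde D}=\prod_kf_k.$$
Each $f_k$ is a bounded conditional density in $u_k$. Under the density $f_{\tilde D}$, the vector $o(u)$ has the law of the observations. Since $f_{\tilde D}$ depends on $u$ only through $o(u)$, privacy of the observations gives
$$\int(f_{\tilde D}-e^\epsilon f_{\tilde D'})_+\,du\le\delta_r$$
for adjacent databases.

Now replace each $f_k$, and the bounded output, by its averages over dyadic cubes of side $2^{-l}$. The averaged $f_k$ remain conditional densities. All these averages converge boundedly and almost everywhere as $l\to\infty$. Let $W_k$ be the index of the dyadic interval containing $u_k$. For large $l$, this is a finite scheme that is $(\epsilon,\delta_r+\kappa)$-DP and has error at most $A_r+\gamma$.

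Finally, let agent 1 first announce a symbol that selects the second scheme with probability $p$ and the first otherwise. The unselected scheme emits constant symbols. The combination satisfies (11), because $(1-p)\delta+p\delta/2+\kappa=\delta-2\kappa$.

*Step 3: deterministic implementation.* An integer vector can be passed to a neighbour by sending a large multiple of it and rounding the rescaled reception. The failure probability can be made arbitrarily small, uniformly in the vector. In this way agent $i$ passes $b_e$ back to $j$, and each endpoint computes its own copy of $\tilde d_e$.

For $k=1,\dots,J$, the speaker computes the law $\nu$ of $(W_k,0,\dots,0)$ from its own copies of the references and earlier symbols. It runs $\mathrm{Rel}(\nu,s,M)$ towards a fixed neighbour. That neighbour rounds the first output coordinate to the nearest symbol. The result is passed along a spanning tree to every agent, including the speaker, with every copy rounded into the alphabet.

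Agent $i$ of edge $e=(i,j)$ then uses its copy of $W$ to set
$$\hat d_e=b_e+\chi_e(W)/(1-\alpha),$$
and the coordination stage is run. This protocol is deterministic. By the proof of Theorem 1, it converges to $\xi^*=\Pi(\hat d-d)$.

*Step 4: privacy and error.* First replace every call of the routine by its ideal version. At each call, $\nu$ is determined by $D$ and earlier receptions. By Lemmas 4 and 1(a), the two runs can be coupled, one call at a time, so that their observations agree except with probability $J(\eta+\beta)$.

Next define a *reference run*, in which the speakers compute their laws from the true $b$ and the symbols actually drawn, rather than from their copies. It agrees with the preceding run until some copy is decoded wrongly. Choose $s$ small and the relay gains large, and then choose $M$ large. For any $\iota>0$, this couples the actual and reference runs so that, for every $D$, they agree and all copies are correct with probability at least $1-\iota$.

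In the reference run, condition on the receptions of Step 1. The drawn symbols then follow the finite scheme with input $\tilde d$, and the rest of $O$ is generated without further use of $D$. The conditional law is therefore $(\epsilon,\delta-2\kappa)$-DP. Integrate the bound
$$\mathbb P_D(S\mid\cdot)\le\min\{1,\ e^\epsilon\mathbb P_{D'}(S\mid\cdot)+\delta-2\kappa\}$$
and use the total variation bound of Step 1. This shows that the reference run is $(\epsilon,\delta-\kappa)$-DP. By Lemma 1(c), the actual protocol is $(\epsilon,\delta)$-private once $(1+e^\epsilon)\iota\le\kappa$.

On the event where the coupling succeeds,
$$\xi^*=\frac{\Pi(\chi(W)-\Pi\tilde d)}{1-\alpha}+\Pi\Big(\frac{\tilde d}{1-\alpha}-(d-b)\Big).$$
In all cases $\|\xi^*\|\le\|d-b\|+C$, where $C$ does not depend on $D$ or $\iota$. By the fourth-moment bound of Step 1, the complementary event contributes $O(\sqrt\iota)$ to the mean square, uniformly in $D$. Equations (10) and (11) now give
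$$\mathrm{Err}\le\Big(\frac{\sqrt{A_1+2\gamma}}{1-\gamma}+\gamma\Big)^2+O(\sqrt\iota).$$
Letting $\iota\to0$ and then $\gamma\to0$ gives $\mathrm{Err}_{\rm det}\le A_1$. Taking the infimum over $A_1$ completes the proof. ∎

**Remark 5.** On the complete graph, $\Pi=BB^\top/N$. For $\epsilon>0$, let agent $i$ move once to $N^{-1}(\sum_jd_{ij}+\Lambda_i)$, where all coordinates of the $\Lambda_i$ are independent Laplace variables of scale $2\theta/\epsilon$. This is $(\epsilon,0)$-private, and its error is $8n\theta^2(N-1)/(N\epsilon^2)$. By Theorem 4, link noise alone achieves error below $8n\theta^2/\epsilon^2$ on this graph, for every $N$ and every $0<\delta<1$.

### 3.5 Numerical Example

Consider the three-robot path of Ma et al. (2026a), with $n=2$ and $\theta=1$. The figures below are evaluations of the preceding formulas. For $\epsilon>0$ and $\delta<1/2$, the vector $sG$ is admissible when
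$$s=\theta\Big/\Big(\sqrt{\mathcal Q^{-1}(\delta)^2+2\epsilon}-\mathcal Q^{-1}(\delta)\Big)$$
(Le Ny and Pappas, 2014).

Ma et al. report the budget $(29.9587,\,0.0017)$ for times $0$ to $100$. Algorithm 1 with $\Lambda=0$, $M=1$ and $s\approx0.187$ meets this budget for all time, with $\mathrm{Err}\approx0.14$.

For the stricter budget $(1,10^{-6})$, the same Gaussian design gives $\mathrm{Err}\approx94$. With feedback, Corollary 1 reaches any error level above $8$, for $\epsilon=1$ and every $\delta\in(0,1/2]$. The price is a longer release stage, and the constants in (6) have not been optimised.

## 4. Conclusion

For single-integrator agents with independent Gaussian links and unconstrained transmit amplitude, link noise gives the same optimal trade-off between $(\epsilon,\delta)$-privacy and limiting tracking error as arbitrary injected noise, whenever $0<\delta<1$. The equality holds on every connected graph. On trees, the common value is $(N-1)V(\epsilon,\delta)$ and is approached by an LQR algorithm. The guarantees concern an eavesdropper who sees the states and the receivers' samples. Power limits, and eavesdroppers who take their own independent measurements of the transmissions, are not covered.
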